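# Smooth min-entropy lower bounds from post-selected von Neumann entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The von Neumann entropy of $n$ registers is a sum of single-round terms, but the smooth min-entropy can lie far below this sum. We show that a lower bound is restored by evaluating each round after the worst post-selection on its past. For every finite-dimensional state, $H^\delta_{\min}(A_1^n|B_1^nE)$ is at least the sum of the von Neumann entropies post-selected with probability at least $\delta^2$, minus $\delta^{-2}\sum_k I(A_1^{k-1}:B_k|B_1^{k-1}E)$, minus a remainder which is $O(\sqrt n\log n)$ for fixed $\delta$ and $|A_k|$. No Markov condition is assumed, the dimension of the side information does not enter, and the coefficient $\delta^{-2}$ is optimal. As a first application, we find the exact worst-case asymptotic min-entropy rate for approximation chains drawn from any family of states closed under post-selection. As a second, we extend entropy accumulation and generalised entropy accumulation to leakage measured by the conditional mutual information of the actual state.

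## 1 Introduction

The smooth min-entropy measures how much randomness can be extracted against an adversary. Lower bounds on it are usually modelled on arguments for the von Neumann entropy, which satisfies, for every state,

$$
H(A_1^n|B_1^nE)=\sum_{k=1}^n H(A_k|A_1^{k-1}B_1^kE)-\sum_{k=1}^n I(A_1^{k-1}:B_k|B_1^{k-1}E). \tag{1}
$$

The first sum counts the entropy produced in each round. The second counts what new side information reveals about earlier rounds. Entropy accumulation [DFR20] gives a min-entropy counterpart of Eq. 1 when the state comes from a sequence of channels and the second sum is exactly zero. Its generalisation [MFSR22] instead requires an exact non-signalling condition.

Marwah and Dupuis [MD23] studied what survives under approximate assumptions. They consider *approximation chains*, in which each marginal $\rho_{A_1^kB}$ is $\epsilon$-close to a well-behaved state $\sigma^{(k)}$, and prove min-entropy bounds in several scenarios by constructing auxiliary states. Further scenarios are treated in [MD24]. They also point out a basic obstruction: an event of probability $\epsilon$ can spoil all the rounds at once while hardly changing any term of Eq. 1.

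We ask whether such events account for the whole failure of the von Neumann argument. *If no post-selection on the past with probability at least $\delta^2$ can make the entropy of a round small, must the $\delta$-smooth min-entropy be large?*

Call a completely positive trace non-increasing map a *filter*. For a state $\rho_{A_1^nB_1^nE}$, define the *post-selected entropy* of round $k$ as

$$
h_k(p):=\inf\Big\{H(A_k|B_kS)_{\mathcal F(\rho)/\operatorname{tr}\mathcal F(\rho)}\ :\ \mathcal F:A_1^{k-1}B_1^{k-1}E\to S \text{ a filter},\ \operatorname{tr}\mathcal F(\rho)\ge p\Big\}. \tag{2}
$$

In Theorem 4.1 we answer the question positively. For every state, with $\delta\in(0,1)$ and $|A_k|$ fixed,

$$
H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ \ge\ \sum_{k=1}^n h_k(\delta^2)-\frac1{\delta^2}\sum_{k=1}^n I(A_1^{k-1}:B_k|B_1^{k-1}E)_\rho-O(\sqrt n\log n). \tag{3}
$$

At $\delta=1$ the two sums are exactly those of Eq. 1. In the setting of entropy accumulation, $h_k(p)$ is at least the usual infimum over channel inputs, so Eq. 3 also contains the first-order term of that theorem.

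Our first application is to approximation chains. Suppose the states $\sigma^{(k)}$ belong to a family $\mathcal C$ which is closed under post-selection. Theorem 5.2 shows that the worst possible asymptotic rate of $H_{\min}^\delta$ is exactly

$$
\inf\big\{H(A|S)_\omega:\ \omega \text{ is within trace distance } \epsilon/\delta^2 \text{ of a state in } \mathcal C\big\}.
$$

For approximately independent registers, [MD23] loses $\tilde O(\epsilon^{1/4})$ per round at smoothing $\tilde O(\epsilon^{1/4})$. At smoothing $\epsilon^{1/4}$ we lose $\tilde O(\epsilon^{1/2})$, which is optimal up to the logarithm. The unstructured entropy accumulation theorem of [MD24] loses $\tilde O(\epsilon^{1/12})$ at smoothing $\tilde O(\epsilon^{1/6})$. At smoothing $\epsilon^{1/6}$ we lose $\tilde O(\epsilon^{2/3})$. These comparisons are for fixed dimensions and $n\to\infty$.

Our second application is entropy accumulation under small conditional mutual information. States with small conditional mutual information can be far from all Markov chains (see [Sut18]), so this hypothesis is not covered by approximation in distance. Moreover, [MD23] shows that a distance-based theorem must depend on the dimension of the side information, and that this excludes a distance-based version of generalised entropy accumulation. Corollary 6.1 extends both accumulation theorems without such a dependence. Leakage was previously treated by Arqand, Metger and Tan [AMT24] using Rényi mutual informations maximised over channel inputs. The recent relative entropy accumulation theorem of Schmitt and Sutter [SS26] also uses a worst case over inputs. Our leakage term is a von Neumann quantity of the one state actually produced.

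The proof applies the von Neumann chain rule to $\rho$ diluted in an exponentially large multiple of an ideal state. Frenkel's integral formula [Fre23] relates the entropy of this mixture to the smooth min-entropy. The main new step, Lemma 3.3, shows that the dilution acts like a filter on the past. The filter comes from the Datta–Renner lemma [DR09], in the form due to Regula, Lami and Datta [RLD25]. The factor $\delta^{-2}$ arises as in the substate theorem [JRS02], and $h_k(p)$ is a quantum analogue of the conditional value-at-risk [RU00].

## 2 Background and Notation

All registers are finite dimensional and logarithms are natural. We write $X_i^j$ for $X_i\cdots X_j$. For a vector $\phi$, not necessarily normalised, $[\phi]_X$ is the marginal of $|\phi\rangle\langle\phi|$ on $X$. The *success probability* of a filter $\mathcal F$ on $\rho$ is $\operatorname{tr}\mathcal F(\rho)$.

The fidelity is $F(\rho,\tilde\rho)=\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2$. For a state $\rho_{AB}$, the smooth min-entropy $H^\delta_{\min}(A|B)_\rho$ is the largest $\lambda$ such that $\tilde\rho_{AB}\le e^{-\lambda}\mathbb 1_A\otimes\sigma_B$ for some state $\sigma_B$ and some subnormalised $\tilde\rho$ with $F(\rho,\tilde\rho)\ge1-\delta^2$. It is at least $-\log|A|$.

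For positive semidefinite $X\ll Y$ we put $D(X\|Y):=\operatorname{tr}X(\log X-\log Y)$, without dividing by $\operatorname{tr}X$. The hockey-stick divergence of two states is

$$
\Delta_u(\rho\|\sigma):=\operatorname{tr}(\rho-e^u\sigma)_+ ,\qquad u\in\mathbb R.
$$

It is non-increasing in $u$ and under channels. We use the following known results.

- **Frenkel's formula** [Fre23]. If $X\ge Y\ge0$ and $X\ll Y$, then
$$D(X\|Y)=\operatorname{tr}(X-Y)+\int_1^\infty\operatorname{tr}(X-xY)_+\,\frac{dx}{x}.$$
- **Continuity** [Win16]. If $|A|=d$ and $\frac12\|\omega_{AS}-\omega'_{AS}\|_1\le x$, then $H(A|S)_\omega$ and $H(A|S)_{\omega'}$ differ by at most
$$\gamma_d(x):=2x\log d+(1+x)\log(1+x)-x\log x.$$
- **Asymptotic equipartition** [Tom16]. For every $\delta\in(0,1)$, $\frac1nH^\delta_{\min}(A_1^n|S_1^n)_{\omega^{\otimes n}}\to H(A|S)_\omega$.
- **Asymmetric pinching** [MD23]. For $X\ge0$, complementary projectors $P,Q$ and $\theta>0$, we have $X\le(1+\theta)PXP+(1+1/\theta)QXQ$.

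**Lemma 2.1** ([DR09, RLD25]). *Let $\rho$ be a state and $Y\ge0$, with $\operatorname{tr}(\rho-Y)_+\le p$. There is an operator $0\le G\le\mathbb 1$ such that*

$$G\rho G\le Y\qquad\text{and}\qquad \operatorname{tr}\rho(\mathbb 1-G)^2\le p.$$

*If $p<1$, there is also a state $\tilde\rho\le Y/(1-p)$ with $F(\rho,\tilde\rho)\ge1-p$.*

*Proof.* Let $Z=Y+(\rho-Y)_+$, so that $Z\ge\rho$ and $Z\ge Y$. Put $G=Z^{-1/2}(Z^{1/2}YZ^{1/2})^{1/2}Z^{-1/2}$, with inverses taken on the support. Then $GZG=Y$, and $G\le\mathbb 1$ by operator monotonicity of the square root. Hence $G\rho G\le Y$ and

$$\operatorname{tr}\rho(\mathbb 1-G)^2\le\operatorname{tr}\rho(\mathbb 1-G^2)\le\operatorname{tr}Z(\mathbb 1-G^2)\le p.$$

For $\tilde\rho=G\rho G/\operatorname{tr}\rho G^2$, the fidelity is at least $(\operatorname{tr}\rho G)^2/\operatorname{tr}\rho G^2\ge\operatorname{tr}\rho G^2\ge1-p$. ∎

## 3 The diluted relative entropy

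Fix a full-rank state $\tau$ on a register $A$ with $|A|\ge2$, and let $\kappa:=(\operatorname{tr}\tau^{-1})^{1/2}\ge|A|$. The maximally mixed state, for which $\kappa=|A|$, suffices for everything except testing. For $\omega_{AT}\ge0$, define

$$N(A|T)_\omega:=D(\omega_{AT}\|\tau_A\otimes\omega_T).$$

We write $N(\omega)$ when the registers are clear. It has three properties that we need.

**(N1)** $\omega_{AT}\le\kappa^2\,\tau\otimes\omega_T$, and so $0\le N(\omega)\le2\log\kappa\cdot\operatorname{tr}\omega$.

By linearity it is enough to check this for $\omega=|\phi\rangle\langle\phi|$. The marginal of $\omega_T^{-1/2}\phi$ on $A$ is a projector, so $\langle\phi|\tau^{-1}\otimes\omega_T^{-1}|\phi\rangle\le\kappa^2$, which is the claim.

**(N2)** $N$ is continuous, homogeneous of degree one and subadditive. It vanishes on operators $\tau\otimes Y_T$, is additive over direct sums in $T$, and does not increase under filters on $T$.

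These follow from the standard properties of the conditional entropy. For the last one, complete the filter to a channel which records success or failure, and use $N\ge0$ on the failure branch.

**(N3)** For complementary projectors $P,Q$ on $T$ and $\theta>0$,

$$N(\omega)\le N(P\omega P)+\theta\operatorname{tr}P\omega+\log\big(\kappa^2(1+1/\theta)\big)\operatorname{tr}Q\omega .$$

Indeed, for $\omega'=P\omega P+Q\omega Q$ we have $N(\omega)-N(\omega')=D(\omega\|\omega')-D(\omega_T\|\omega'_T)\le D(\omega\|\omega')$. By asymmetric pinching and operator monotonicity of the logarithm, this is at most $\log(1+\theta)\operatorname{tr}P\omega+\log(1+1/\theta)\operatorname{tr}Q\omega$. Now bound $N(Q\omega Q)$ by (N1).

For states $\rho\ll\sigma$ and $u\in\mathbb R$, define the *diluted relative entropy*

$$W_u(\rho\|\sigma):=D(\rho+e^u\sigma\,\|\,e^u\sigma)-1 .$$

By part (a) below, it is of the integral type studied in [HT24]. Classically, it is within a constant of the mean excess of $\log(\rho/\sigma)$ over $u$.

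**Lemma 3.1.** *Let $g(y)=1/(1+e^{-y})$.*

*(a) $W_u(\rho\|\sigma)=\int_{\mathbb R}g(v-u)\Delta_v(\rho\|\sigma)\,dv$. In particular, $W_u$ does not increase under channels, and $W_u\ge\int_u^\infty\Delta_v\,dv$.*

*(b) Let $\rho_{BT}\ll\sigma_{BT}$ and $I=D(\rho_{BT}\|\sigma_{BT})-D(\rho_T\|\sigma_T)$. Then*

$$W_u(\rho_{BT}\|\sigma_{BT})\le W_u(\rho_T\|\sigma_T)+I,\qquad \int_{\mathbb R}\big(\Delta_v(\rho_{BT}\|\sigma_{BT})-\Delta_v(\rho_T\|\sigma_T)\big)dv\le I.$$

*(c) If $\rho_T\ll\sigma_T$, then $W_u(\rho_{AT}\|\tau\otimes\sigma_T)=W_u(\rho_T\|\sigma_T)+N(A|T)_{\rho+e^u\tau\otimes\sigma}$.*

*Proof.* (a) Use Frenkel's formula with $X=\rho+e^u\sigma$ and $Y=e^u\sigma$, and substitute $x=1+e^{v-u}$. Since $g(y)+g(-y)=1$, we also get

$$W_u-\int_u^\infty\Delta_v\,dv=\int_0^\infty g(-y)(\Delta_{u-y}-\Delta_{u+y})\,dy\ge0 .$$

(b) For $0\le\omega\ll\sigma_{BT}$, let $\Gamma(\omega)=D(\omega_{BT}\|\sigma_{BT})-D(\omega_T\|\sigma_T)$. This is a linear function minus the conditional entropy of $B$ given $T$, so it is homogeneous and subadditive. The difference of the two diluted relative entropies is

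$$\Gamma(\rho+e^u\sigma)\le\Gamma(\rho)+e^u\Gamma(\sigma)=I.$$

The integrand in the second claim is non-negative, so that claim follows from (a) by monotone convergence as $u\to-\infty$.

(c) Apply $D(\omega_{AT}\|\tau\otimes Y_T)=N(\omega)+D(\omega_T\|Y_T)$ to $\omega=\rho+e^u\tau\otimes\sigma$ and $Y=e^u\sigma$. ∎

It remains to bound the increment in (c). The operator there has exponentially large trace, so we need a continuity bound which does not depend on the trace.

**Lemma 3.2.** *Let $\phi_0,\phi_1$ be vectors on $ATC$ of norm at most one, $z=\phi_1-\phi_0$ and $Y_T\ge0$. Then*

$$\big|N([\phi_1]_{AT}+\tau\otimes Y)-N([\phi_0]_{AT}+\tau\otimes Y)\big|\le2\kappa\|z\| .$$

*If $[z]_{AT}\le\theta^2\,\tau\otimes Y$ for some $\theta>0$, the left-hand side is also at most $2\kappa\theta$.*

*Proof.* By continuity we may assume $Y>0$. For $\lambda\in[0,1]$, put

$$\phi=\phi_0+\lambda z,\quad \xi=[\phi]_{AT},\quad \omega=\xi+\tau\otimes Y,\quad \hat\omega=\tau\otimes\omega_T,\quad K=\log\omega-\log\hat\omega .$$

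Then $\|\phi\|\le1$ and

$$\frac{d}{d\lambda}N(\omega)=2\operatorname{Re}\langle z|K|\phi\rangle. \tag{4}$$

We claim that $\operatorname{tr}\omega K^2\le\kappa^2$. Let $x_i$ and $y_j$ be the eigenvalues of $\omega$ and $\hat\omega$, and let $o_{ij}$ be the squared overlaps of their eigenvectors. The inequality $x\log^2x\le(x-1)^2$ gives

$$\operatorname{tr}\omega K^2=\sum_{i,j}o_{ij}\,x_i\log^2\frac{x_i}{y_j}\le\sum_{i,j}o_{ij}\frac{(x_i-y_j)^2}{y_j}=\operatorname{tr}(\omega-\hat\omega)\hat\omega^{-1}(\omega-\hat\omega).$$

Since $\omega-\hat\omega=\xi-\tau\otimes\xi_T$, the last expression equals $\operatorname{tr}\xi\hat\omega^{-1}\xi-\operatorname{tr}\xi_T\omega_T^{-1}\xi_T$. By (N1), $\xi\le\kappa^2\hat\omega$. Therefore $\operatorname{tr}\xi\hat\omega^{-1}\xi\le\kappa^2\operatorname{tr}\xi\le\kappa^2$, which proves the claim.

As $\xi\le\omega$, the claim gives $\|K\phi\|\le\kappa$. Under the additional hypothesis, $[z]_{AT}\le\theta^2\omega$, and the claim gives $\|Kz\|\le\kappa\theta$. Both bounds now follow by applying Cauchy–Schwarz to Eq. 4 and integrating over $\lambda$. ∎

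The next lemma shows that dilution allows us to discard any component of the state that is dominated by the reference state. The domination is only required on $T$, even though we condition on $BT$. This will let us filter the past without filtering the current side information.

**Lemma 3.3.** *Let $\psi$ be a unit vector on $ABTC$ with marginal $\rho_{ABT}$, and let $\sigma_{BT}$ be a state. Let $u\in\mathbb R$, $\theta\in(0,\frac12]$ and $m=2\log(\kappa/\theta)$. Suppose that $\|\chi\|\le1$ and $[\psi-\chi]_T\le e^{u-m}\sigma_T$. Then*

$$
N(A|BT)_{\rho+e^u\tau\otimes\sigma}\le N(A|BT)_{[\chi]}+m\big(\Delta_{u-m}(\rho_{BT}\|\sigma_{BT})-\Delta_u(\rho_T\|\sigma_T)\big)+(2\kappa+5+m)\theta .
$$

*Proof.* Throughout, $N$ means $N(A|BT)$. Take $G$ from Lemma 2.1 for $\rho_{BT}$ and $e^{u-m}\sigma_{BT}$, and let $\phi=(\mathbb 1-G)\psi$. Then

$$\|\phi\|^2\le\Delta_{u-m}(\rho_{BT}\|\sigma_{BT}),\qquad[\psi-\phi]_{BT}\le e^{u-m}\sigma_{BT}.$$

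By (N1), $[\psi-\phi]_{ABT}\le\theta^2e^u\,\tau\otimes\sigma$. The second bound of Lemma 3.2, followed by (N2), gives

$$N(\rho+e^u\tau\otimes\sigma)\le N([\phi]+e^u\tau\otimes\sigma)+2\kappa\theta\le N([\phi])+2\kappa\theta. \tag{5}$$

Let $P$ project onto the positive part of $\rho_T-e^u\sigma_T$, and let $Q=\mathbb 1-P$. Then $\|P\psi\|^2\ge\Delta_u(\rho_T\|\sigma_T)$ and $e^u\operatorname{tr}P\sigma_T\le1$. Both $\psi-\phi$ and $\psi-\chi$ have marginal on $T$ at most $e^{u-m}\sigma_T$, so

$$\|P(\psi-\phi)\|\le\theta/\kappa,\qquad\|P(\psi-\chi)\|\le\theta/\kappa .$$

The first bound of Lemma 3.2 with $Y=0$, followed by (N2), now gives

$$N([P\phi])\le N([P\chi])+4\theta\le N([\chi])+4\theta. \tag{6}$$

Also $\|P\phi\|^2\ge\|P\psi\|^2-2\theta/\kappa\ge\|P\psi\|^2-\theta$, and hence

$$\|Q\phi\|^2\le\Delta_{u-m}(\rho_{BT}\|\sigma_{BT})-\Delta_u(\rho_T\|\sigma_T)+\theta. \tag{7}$$

Finally, $1+1/\theta\le\theta^{-2}$, so (N3) gives $N([\phi])\le N([P\phi])+\theta+m\|Q\phi\|^2$. Combining this with Eqs. 5–7 proves the lemma. ∎

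## 4 A chain rule with post-selection

From now on $|A_k|=d\ge2$ for all $k$. Our remainder terms are

$$r_0(n,\kappa,p):=10\log\Big(\frac{n\kappa^2}{p}\Big)\sqrt{n\Big(2+\log\frac1p\Big)},\qquad r(n,d,\delta):=r_0(n,d,\delta^2)+\log\frac1{1-\delta^2}.$$

**Theorem 4.1.** *For every state $\rho_{A_1^nB_1^nE}$ and every $\delta\in(0,1)$, with $h_k$ as in Eq. 2,*

$$H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_{k=1}^nh_k(\delta^2)-\frac1{\delta^2}\sum_{k=1}^nI(A_1^{k-1}:B_k|B_1^{k-1}E)_\rho-r(n,d,\delta).$$

As motivation, consider a classical distribution with trivial $B_k$. By martingale concentration, $-\log\rho(a_1^n|e)$ is close to $\sum_kH(A_k|a_1^{k-1}e)$. The $p$-quantile of this sum is at least its average over its worst $p$-fraction of outcomes. That average is in turn at least the sum of the corresponding averages for the individual terms, which are the $h_k(p)$. For quantum states these random variables are unavailable, and we track $W_u$ in their place.

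We prove the theorem in a more general setting, in which the adversary may also update her register.

**Definition 4.2.** A *process with leakage* consists of a state $\rho^{(0)}_{R_0E_0}$ and channels $\mathcal M_k:R_{k-1}E_{k-1}\to A_kR_kE_k$, where $E_k=B_kE_k'$, such that

$$\operatorname{tr}_{A_kB_kR_k}\circ\,\mathcal M_k=\mathcal R_k\circ\operatorname{tr}_{R_{k-1}} \tag{8}$$

for some channels $\mathcal R_k:E_{k-1}\to E'_k$. We set

$$\rho^{(k)}_{A_1^kR_kE_k}:=\mathcal M_k(\rho^{(k-1)}),\qquad I_k:=I(A_1^{k-1}:B_k|E_k')_{\rho^{(k)}}.$$

We write $\Sigma_k(p)$ for the set of states $\mathcal M_k\circ\mathcal F(\rho^{(k-1)})/q$, where $S$ is any register and $\mathcal F:A_1^{k-1}E_{k-1}\to SE_{k-1}$ is a filter with success probability $q\ge p$.

Eq. 8 is the non-signalling condition of [MFSR22], imposed on $E'_k$ only. The register $B_k$ is unrestricted.

**Theorem 4.3.** *Consider a process with leakage, a full-rank state $\tau$ with $\kappa^2=\operatorname{tr}\tau^{-1}$, and $p\in(0,1)$. Let $D_k:=\sup_{\nu\in\Sigma_k(p)}N(A_k|E_kS)_\nu$. Then*

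$$\Delta_v\big(\rho^{(n)}_{A_1^nE_n}\,\big\|\,\tau^{\otimes n}\otimes\rho^{(n)}_{E_n}\big)\le p\qquad\text{for}\qquad v=\sum_kD_k+\frac1p\sum_kI_k+r_0(n,\kappa,p). \tag{9}$$

*Consequently, for $\delta\in(0,1)$,*

$$H^\delta_{\min}(A_1^n|E_n)_{\rho^{(n)}}\ge\sum_k\inf_{\nu\in\Sigma_k(\delta^2)}H(A_k|E_kS)_\nu-\frac1{\delta^2}\sum_kI_k-r(n,d,\delta). \tag{10}$$

### 4.1 Proof of the chain rule

*Proof of Theorem 4.3.* Put

$$\theta=\frac p{n\kappa},\qquad m=2\log\frac\kappa\theta,\qquad\beta=2+\log\frac1p,\qquad s=\frac1{2m}\sqrt{\frac\beta n},\qquad\zeta=(2\kappa+5+m)\theta .$$

Then $r_0=5m\sqrt{n\beta}$ and $2\log\kappa\le m/2$. By (N1) applied to $A_1^n$, the left-hand side of Eq. 9 vanishes when $v\ge nm/2$. All terms of $v$ are non-negative, so we may assume

$$\beta\le n,\qquad\frac1p\sum_kI_k\le\frac{nm}2. \tag{11}$$

It follows that $n\ge3$, $m>9/2$, $sm\le1/2$ and $s<1/9$. Moreover, $n\zeta/p\le 9/2+m/2\le m\sqrt{n\beta}$.

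**Step 1: a linear bound for all filters.** Fix $k$. Let $\varphi(q)$ be the supremum of $N(A_k|E_kS)$ on the unnormalised operator $\mathcal M_k\circ\mathcal F(\rho^{(k-1)})$, over filters with success probability exactly $q$.

Choosing randomly between two filters and recording the choice in $S$ shows that $\varphi$ is concave. Completing a filter to a channel shows that $\varphi(1)\ge\varphi(p)$. By (N1), $0\le\varphi(q)\le qm/2$. A supporting line at $p$ therefore gives numbers $a_k\ge0$ and $c_k\in[0,m/2]$ such that

$$\varphi(q)\le a_k+c_kq\quad\text{for all }q\in[0,1],\qquad c_k+\frac{a_k}p=\frac{\varphi(p)}p\le D_k. \tag{12}$$

**Step 2: one round.** Let $\eta^{(k)}=\tau^{\otimes k}\otimes\rho^{(k)}_{E_k}$, and define

$$t_k(u)=\Delta_u(\rho^{(k)}_{A_1^kE_k}\|\eta^{(k)}),\qquad w_k(u)=W_u(\rho^{(k)}_{A_1^kE_k}\|\eta^{(k)}).$$

For round $k$, write $T=A_1^{k-1}E_k'$, $B=B_k$, $\rho=\rho^{(k)}$ and $\sigma_{BT}=\tau^{\otimes(k-1)}\otimes\rho_{E_k}$. Let $t_T(u)=\Delta_u(\rho_T\|\sigma_T)$ and $t_{BT}(u)=\Delta_u(\rho_{BT}\|\sigma_{BT})$.

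By Eq. 8, $\mathcal R_k$ maps $\rho^{(k-1)}_{A_1^{k-1}E_{k-1}}$ to $\rho_T$ and $\eta^{(k-1)}$ to $\sigma_T$. Also $D(\rho_{BT}\|\sigma_{BT})-D(\rho_T\|\sigma_T)=I_k$. Data processing and Lemma 3.1 give

$$t_T\le t_{k-1},\qquad t_T\le t_{BT},\qquad\int_{\mathbb R}(t_{BT}-t_T)\le I_k, \tag{13}$$

and

$$w_k(u)\le w_{k-1}(u)+I_k+N(A_k|BT)_{\rho+e^u\tau\otimes\sigma}.$$

Take $G$ on $A_1^{k-1}E_{k-1}$ from Lemma 2.1 for $\rho^{(k-1)}_{A_1^{k-1}E_{k-1}}$ and $e^{u-m}\eta^{(k-1)}$. Let $\psi_0$ purify $\rho^{(k-1)}$, let $U$ be a Stinespring isometry of $\mathcal M_k$, and set

$$\psi=U\psi_0,\qquad\chi=U(\mathbb 1-G)\psi_0 .$$

By Eq. 8,

$$[\psi-\chi]_T=\mathcal R_k\big(G\rho^{(k-1)}_{A_1^{k-1}E_{k-1}}G\big)\le e^{u-m}\sigma_T,$$

so Lemma 3.3 applies. The vector $\chi$ is produced by the filter with Kraus operator $\mathbb 1-G$ and $S=A_1^{k-1}$. Its success probability is at most $t_{k-1}(u-m)$. Using Eq. 12 to bound $N([\chi])$, we obtain, for every $u$,

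$$w_k(u)\le w_{k-1}(u)+a_k+\zeta+I_k+c_k\,t_{k-1}(u-m)+m\big(t_{BT}(u-m)-t_T(u)\big). \tag{14}$$

**Step 3: averaging over the threshold.** For a function $f\ge0$, let

$$\bar f(\mu):=\int_{-\infty}^\mu se^{s(u-\mu)}f(u)\,du .$$

This average commutes with translations and preserves monotonicity and convexity. It satisfies

$$\bar f(\mu)\le s\int_{\mathbb R}f,\qquad\bar f(\mu-y)\le e^{sy}\bar f(\mu)\quad\text{for }y\ge0. \tag{15}$$

Eqs. 13 and 15 imply

$$\bar t_{BT}(\mu-m)-\bar t_T(\mu)\le e^{sm}\big(\bar t_T(\mu)+sI_k\big)-\bar t_T(\mu)\le(e^{sm}-1)\bar t_{k-1}(\mu)+2sI_k .$$

We have $e^x-1\le\frac43x$ on $[0,\frac12]$, and $c_k\le m/2$. Hence $c_ke^{sm}+m(e^{sm}-1)\le c_k+2sm^2$. Averaging Eq. 14 thus gives

$$\bar w_k(\mu)\le\bar w_{k-1}(\mu)+(c_k+2sm^2)\,\bar t_{k-1}(\mu)+a_k+\zeta+(1+2sm)I_k. \tag{16}$$

We absorb the second term by moving the threshold. By Lemma 3.1(a),

$$-\frac{d}{d\mu}\bar w_{k-1}(\mu)=\int_{\mathbb R}g'(y)\,\bar t_{k-1}(\mu+y)\,dy .$$

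The right-hand side is non-increasing in $\mu$, so $\bar w_{k-1}$ is convex. Monotonicity and Eq. 15 give $\bar t_{k-1}(\mu+y)\ge e^{-s\max(y,0)}\bar t_{k-1}(\mu)$. The function $g'$ is a probability density with $\int_0^\infty yg'(y)\,dy=\log2$. By Jensen's inequality, the integral above is therefore at least $e^{-s}\bar t_{k-1}(\mu)$. Convexity now gives

$$\bar w_{k-1}(\mu-b)\ge\bar w_{k-1}(\mu)+be^{-s}\,\bar t_{k-1}(\mu)\qquad\text{for }b\ge0 .$$

Choose $b_k=c_k+3sm^2$. Then $b_k\ge e^s(c_k+2sm^2)$, because $(e^s-1)c_k\le sm^2/6$ and $2e^s<5/2$. Eq. 16 becomes

$$\bar w_k(\mu)\le\bar w_{k-1}(\mu-b_k)+a_k+\zeta+(1+2sm)I_k. \tag{17}$$

**Step 4: iteration.** Initially $t_0(u)=(1-e^u)_+$, so $w_0(u)\le\log(1+e^{-u})$ and

$$\bar w_0(\mu)\le se^{-s\mu}\int_{\mathbb R}e^{su}\log(1+e^{-u})\,du=\frac{\pi}{\sin\pi s}e^{-s\mu}\le\frac2se^{-s\mu}.$$

Set

$$\mu=\frac1s\log\frac1p+\sum_kb_k,\qquad x=\frac2s+\frac1p\sum_k\big(a_k+\zeta+(1+2sm)I_k\big).$$

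Iterating Eq. 17 gives $\bar w_n(\mu)\le px$. Since $t_n$ and $w_n$ are non-increasing, Lemma 3.1(a) gives

$$x\,t_n(\mu+x)\le w_n(\mu)\le\bar w_n(\mu)\le px .$$

Thus $t_n(\mu+x)\le p$. By Eqs. 11 and 12,

$$\mu+x\le\sum_kD_k+\frac1p\sum_kI_k+4nsm^2+\frac\beta s+\frac{n\zeta}p .$$

The last three terms sum to at most $(2+2+1)m\sqrt{n\beta}=r_0$. This proves Eq. 9.

For Eq. 10, take $\tau=\mathbb 1/d$ and $p=\delta^2$. Then $N(A_k|E_kS)_\nu=\log d-H(A_k|E_kS)_\nu$, and the bound follows from Eq. 9 and the last statement of Lemma 2.1. ∎

*Proof of Theorem 4.1.* Take $R_k=A_{k+1}^nB_{k+1}^n$, $E_k=B_1^kE$ and $E'_k=E_{k-1}$. Let $\mathcal M_k$ move $A_kB_k$ out of $R_{k-1}$ and do nothing else. Eq. 8 holds with $\mathcal R_k$ the identity. The filters defining $\Sigma_k(\delta^2)$ are among those in Eq. 2, so Eq. 10 gives the claim. ∎

## 5 The exact rate for approximation chains

Post-selection with probability $p$ enlarges trace distances by at most a factor $1/p$.

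**Lemma 5.1.** *Let $\frac12\|\rho-\sigma\|_1\le\epsilon<p$. Suppose a filter $\mathcal F$ succeeds with probability $q\ge p$ on $\rho$ and with probability $q'$ on $\sigma$. Then $q'>0$ and*

$$\tfrac12\|\mathcal F(\rho)/q-\mathcal F(\sigma)/q'\|_1\le\epsilon/p .$$

*Proof.* The positive and negative parts of $\mathcal F(\rho-\sigma)$ each have trace at most $\epsilon$, so $q'\ge q-\epsilon>0$. If $q'\le q$, then $\mathcal F(\rho)/q-\mathcal F(\sigma)/q'\le\mathcal F(\rho-\sigma)/q$, so the distance is at most $\epsilon/q$. If $q'>q$, exchanging the two states gives the bound $\epsilon/q'$. ∎

A *model* $\mathcal C$ is a non-empty family of states $\sigma_{AS}$, with $|A|=d$ and $S$ arbitrary, which is closed under applying a filter to $S$ and renormalising. Examples are:

- the states $\omega_A\otimes\sigma_S$ for a fixed $\omega_A$;
- the outputs $\mathcal N(\nu_{RS})$ of a fixed channel $\mathcal N:R\to A$;
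- the states with $\sigma_{AS}\le e^{-\lambda}\mathbb 1_A\otimes\sigma_S$ for a fixed $\lambda\le\log d$, which underlie the universal chain rule of [MD24].

Define

$$H_{\mathcal C}(x):=\inf\big\{H(A|S)_\omega:\ \tfrac12\|\omega_{AS}-\sigma_{AS}\|_1\le x\text{ for some }\sigma\in\mathcal C\big\}.$$

We say that $\rho_{A_1^nB}$ has an *$\epsilon$-approximation chain in $\mathcal C$* if, for every $k$, there is a state $\sigma^{(k)}\in\mathcal C$, with $A=A_k$ and $S=A_1^{k-1}B$, such that $\frac12\|\rho_{A_1^kB}-\sigma^{(k)}\|_1\le\epsilon$.

**Theorem 5.2.** *Let $\mathcal C$ be a model, $\epsilon>0$ and $\delta\in(0,1)$. Every state with an $\epsilon$-approximation chain in $\mathcal C$ satisfies*

$$H^\delta_{\min}(A_1^n|B)_\rho\ge nH_{\mathcal C}(\epsilon/\delta^2)-r(n,d,\delta).$$

*Moreover, with the infimum taken over all registers $B$ and all such states,*

$$\lim_{n\to\infty}\frac1n\inf_\rho H^\delta_{\min}(A_1^n|B)_\rho=H_{\mathcal C}(\epsilon/\delta^2).$$

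For the converse, we use the fact that smoothing cannot remove an event of probability greater than $\delta^2$.

**Lemma 5.3.** *Let $\rho_{ABJ}=q\,\rho^1_{AB}\otimes|1\rangle\langle1|_J+(1-q)\,\rho^0_{AB}\otimes|0\rangle\langle0|_J$ with $\delta^2<q<1$. Then $H^\delta_{\min}(A|BJ)_\rho\le H^{\delta'}_{\min}(A|B)_{\rho^1}$ for some $\delta'\in(0,1)$ depending only on $q$ and $\delta$.*

*Proof.* Let $\tilde\rho\le e^{-\lambda}\mathbb 1\otimes\sigma_{BJ}$ attain the left-hand side, and let $\tilde\rho^1=\langle1|\tilde\rho|1\rangle$. Then $\tilde\rho^1\le e^{-\lambda}\mathbb 1\otimes\sigma_B$. Measuring $J$ does not decrease the fidelity, so

$$\sqrt{1-\delta^2}\le\sqrt{qF(\rho^1,\tilde\rho^1)}+\sqrt{1-q}.$$

We may therefore take $1-\delta'^2=(\sqrt{1-\delta^2}-\sqrt{1-q})^2/q$. ∎

*Proof of Theorem 5.2.* Let $p=\delta^2$. If $\epsilon\ge p$, then $H_{\mathcal C}(\epsilon/p)=-\log d$ and the lower bound is trivial. Otherwise, Lemma 5.1 and the closure of $\mathcal C$ give $h_k(p)\ge H_{\mathcal C}(\epsilon/p)$. Theorem 4.1, with trivial $B_k$ and $E=B$, proves the lower bound.

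For the converse, take $\omega_{AS}$ within distance $\epsilon/p$ of some $\sigma_{AS}\in\mathcal C$. For $q\in(p,1)$, the state $\omega_q=\frac pq\omega+(1-\frac pq)\sigma$ is within distance $\epsilon/q$ of $\sigma$. With $B=S_1^nJ$, let

$$\rho=q\,\omega_q^{\otimes n}\otimes|1\rangle\langle1|_J+(1-q)\,\sigma^{\otimes n}\otimes|0\rangle\langle0|_J .$$

Let $\sigma^{(k)}$ be obtained from $\rho_{A_1^kB}$ by replacing $A_kS_k$ with a fresh copy of $\sigma$. It belongs to $\mathcal C$, since appending a state is a filter. Its distance from $\rho_{A_1^kB}$ is at most $q\cdot\epsilon/q=\epsilon$. Lemma 5.3 and asymptotic equipartition give

$$\limsup_{n\to\infty}\frac1nH^\delta_{\min}(A_1^n|B)_\rho\le H(A|S)_{\omega_q}.$$

Letting $q\downarrow p$ and taking the infimum over $\omega$ completes the proof. ∎

### 5.1 Approximately independent registers

**Corollary 5.4.** *If $\frac12\|\rho_{A_1^kB}-\rho_{A_k}\otimes\rho_{A_1^{k-1}B}\|_1\le\epsilon$ for every $k$, then for every $\delta\in(0,1)$,*

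$$H^\delta_{\min}(A_1^n|B)_\rho\ge\sum_kH(A_k)_\rho-n\gamma_d(\epsilon/\delta^2)-r(n,d,\delta).$$

*Proof.* The bound is trivial if $\epsilon\ge\delta^2$. Otherwise, Lemma 5.1 and continuity give $h_k(\delta^2)\ge H(A_k)-\gamma_d(\epsilon/\delta^2)$, and Theorem 4.1 applies. ∎

The loss is optimal up to a logarithm. Let $x=\epsilon/\delta^2\le1$ and fix a mixed state $\omega_A$. Extend it so that $S$ holds a purification of $A$ with probability $x$, and an orthogonal erasure symbol otherwise. This state is within distance $x$ of $\omega_A\otimes\omega_S$ and has $H(A|S)=(1-2x)H(A)$. The construction in Theorem 5.2 then gives states which satisfy the hypothesis of the corollary and whose loss per round approaches $2H(A)\epsilon/\delta^2$.

## 6 Approximate entropy accumulation

Every state in $\Sigma_k(p)$ is an output of $\mathcal M_k$, so Eq. 10 has the following consequence.

**Corollary 6.1.** *For every process with leakage and every $\delta\in(0,1)$,*

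$$H^\delta_{\min}(A_1^n|E_n)_{\rho^{(n)}}\ge\sum_k\inf_\omega H(A_k|E_kS)_{\mathcal M_k(\omega)}-\frac1{\delta^2}\sum_kI(A_1^{k-1}:B_k|E_k')_{\rho^{(k)}}-r(n,d,\delta),$$

*where $\omega$ ranges over all states on $R_{k-1}E_{k-1}S$.*

When the channels leave $E_{k-1}$ untouched and $E'_k=E_{k-1}$, this is entropy accumulation with approximate Markov conditions. When $B_k$ is trivial, it is generalised entropy accumulation with a weaker remainder. In Appendix A we show that the coefficient $\delta^{-2}$ cannot be reduced.

We can also strengthen the unstructured theorem of [MD24]. That theorem samples $B_k$ independently of the past, whereas a Markov condition suffices here.

**Corollary 6.2.** *Let $|B_k|=d'$. Suppose that each $\rho_{A_1^kB_1^kE}$ is within trace distance $\epsilon$ of a state $\mathcal N_k(\nu^{(k)}_{RA_1^{k-1}B_1^{k-1}E})$ which satisfies $A_1^{k-1}\leftrightarrow B_1^{k-1}E\leftrightarrow B_k$, where $\mathcal N_k:R\to A_kB_k$ is a channel. Then for every $\delta\in(0,1)$,*

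$$H^\delta_{\min}(A_1^n|B_1^nE)_\rho\ge\sum_k\inf_{\omega_{RS}}H(A_k|B_kS)_{\mathcal N_k(\omega)}-n\gamma_d\Big(\frac\epsilon{\delta^2}\Big)-\frac{2n\gamma_{d'}(\epsilon)}{\delta^2}-r(n,d,\delta).$$

*Proof.* We may assume $\epsilon<\delta^2$. Filters on the past commute with $\mathcal N_k$. By Lemma 5.1 and continuity, $h_k(\delta^2)$ is therefore at least the $k$th infimum minus $\gamma_d(\epsilon/\delta^2)$. Each conditional mutual information is a difference of two conditional entropies of $B_k$, so it is at most $2\gamma_{d'}(\epsilon)$. Now apply Theorem 4.1. ∎

### 6.1 Testing

Statistical tests can be included through the choice of $\tau$. Suppose that each $A_k$ contains a classical register $X_k$, with the same alphabet in every round.

**Corollary 6.3.** *Consider a process with leakage and a real function $f$ such that $H(A_k|E_kS)_\nu\ge\mathbb E_\nu f(X_k)$ for every $k$ and every output $\nu$ of $\mathcal M_k$. Let $\Omega$ be an event on $X_1^n$, of probability $P_\Omega>0$, on which $\sum_kf(x_k)\ge nh$. For $\delta\in(0,1)$, put $p=\delta^2P_\Omega$ and $\kappa_f=d\,e^{(\max f-\min f)/2}$. Then*

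$$H^\delta_{\min}(A_1^n|E_n)_{\rho^{(n)}_{|\Omega}}\ge nh-\frac1p\sum_kI_k-r_0(n,\kappa_f,p)-\log\frac1{(1-\delta^2)P_\Omega}.$$

*Proof.* Regard $f$ as an operator on $A$, and take $\tau=e^{-f}/Z$ with $Z=\operatorname{tr}e^{-f}$. Then $\kappa\le\kappa_f$, and

$$N(A_k|E_kS)_\nu=\log Z+\mathbb E_\nu f(X_k)-H(A_k|E_kS)_\nu\le\log Z .$$

So the inequality in Eq. 9 holds at $v=n\log Z+\frac1p\sum_kI_k+r_0(n,\kappa_f,p)$. The projector $\Pi$ onto $\Omega$ satisfies $\Pi\tau^{\otimes n}\Pi\le Z^{-n}e^{-nh}\mathbb 1$. Compressing by $\Pi$ and dividing by $P_\Omega$ gives

$$\operatorname{tr}\Big(\rho^{(n)}_{A_1^nE_n|\Omega}-\frac{e^{v-nh}}{Z^nP_\Omega}\,\mathbb 1\otimes\rho^{(n)}_{E_n}\Big)_+\le\delta^2 .$$

The claim follows from Lemma 2.1. ∎

### 6.2 Limitations and further improvements

Our remainder is $O(\sqrt n\log n)$. A remainder of order $\sqrt n$ is already necessary for independent biased bits when $\delta^2<1/2$ [TH13]. The extra logarithm is the parameter $m$ in Lemma 3.3, and we do not know whether it can be removed.

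The losses in Sections 5 and 6 are small only when the approximation error or the average leakage is small compared with $\delta^2$. Theorem 5.2 and Appendix A show that this is unavoidable under our hypotheses. Hypotheses on all channel inputs, such as the diamond norm condition of [MD23] or the leakage bounds of [AMT24], allow much smaller smoothing parameters. Our results do not replace theirs in that regime.

Finally, Theorem 4.1 is tight in the worst case, but it is not an asymptotic equality for every state. The worst filters for different rounds may select unrelated events.

## Appendix A. The coefficient of the conditional mutual information cannot be improved

Fix $\delta\in(0,1)$ and $0<c<\delta^{-2}$. We show that Theorem 4.1 and Corollary 6.1 fail with $c$ in place of $\delta^{-2}$, even classically and with any $o(n)$ remainder.

Choose $q\in(\delta^2,1)$ with $cq<1$, and let $j=\lfloor xn\rfloor$ for some $x\in(0,1)$. Let $E$ be a bit equal to $1$ with probability $q$, and let the $A_k$ be uniform bits, independent of each other and of $E$. Set $B_k=A_{k-1}$ if $E=1$ and $2\le k\le j+1$, and set $B_k=0$ otherwise.

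Each $A_k$ is freshly sampled, so every single-round entropy equals $\log2$. The conditional mutual informations sum to $qj\log2$. The proposed bound would therefore give

$$H^\delta_{\min}(A_1^n|B_1^nE)\ge(n-cqj)\log2-o(n).$$

Let $\rho^1$ be the distribution conditioned on $E=1$, and let $\Pi$ project onto its support. Each value of $B_1^n$ is compatible with at most $2^{n-j}$ values of $A_1^n$. Hence any $\tilde\rho\le e^{-\lambda}\mathbb 1\otimes\sigma$ satisfies $F(\rho^1,\tilde\rho)\le\operatorname{tr}\Pi\tilde\rho\le e^{-\lambda}2^{n-j}$. By Lemma 5.3,

$$H^\delta_{\min}(A_1^n|B_1^nE)\le(n-j)\log2+O(1).$$

The two bounds contradict each other for large $n$. Since $x$ is arbitrary, this happens however small the average leakage is.
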